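\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage{bbm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Q}{\mathbb{Q}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Fc}{\mathcal{F}}
\newcommand{\Ec}{\mathcal{E}}
\newcommand{\Rc}{\mathcal{R}}
\newcommand{\Bc}{\mathcal{B}}
\newcommand{\Ac}{\mathcal{A}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ind}[1]{\mathbbm{1}_{\{#1\}}}
\newcommand{\q}{\mathfrak{q}}

\begin{document}
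\title{Early exercise requires depth: sharp neural network expression rates for American basket options}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The price of a European basket put on $d$ assets can be approximated with error $n^{-1/2}$ by a neural network with one hidden layer of $n$ neurons. This article shows that early exercise destroys this property. In Black--Scholes models with a common risk factor and $d\geq6$, every sum of $n$ ridge functions has error at least $d^{-\q}n^{-5/(2(d-1))}$ for the American basket put and at least $d^{-\q}n^{-3/(2(d-1))}$ for the Bermudan basket put. The constant $\q$ depends neither on $d$ nor on $n$, and the activation functions and weights are arbitrary. Both exponents are attained by polynomials on compact sets. Shallow networks thus suffer from the curse of dimensionality and do not improve on the rate of polynomial regression. For the American option the curse persists when the network is followed by a maximum with the payoff. In contrast, for equicorrelated assets two hidden layers reach every accuracy $d^{-a}$ with size polynomial in $d$. The main probabilistic ingredient is a proof that the exercise region is uniformly convex, with a modulus polynomial in $d$.
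\end{abstract}

\section{Introduction}

Neural networks have become a standard tool for pricing options on many assets, and a substantial theory supports their use. For European options we refer, e.g., to \cite{GHJW}, \cite{EGJS} and \cite{GS}, where prices are approximated with error $\varepsilon$ by networks whose size is polynomial in $\varepsilon^{-1}$ and in the number $d$ of assets. \cite{Gonon} proved such a result for optimal stopping problems with finitely many exercise dates, and \cite{YW} obtained a counterpart for the dual problem. Early exercise changes the architecture of the approximating networks. Averaging a payoff over simulated paths makes a network wider but not deeper, whereas every step of the dynamic programming recursion adds a layer. Since these results are upper bounds, they leave open whether depth is needed.

This question matters because many algorithms for optimal stopping use no depth at all. Examples are polynomial regression (\cite{LS}, \cite{TVR}), networks with one hidden layer (\cite{KKT}) and random feature networks (\cite{HKRT}). If such approximations were also free of the curse of dimensionality, then expressivity would give no reason to prefer deep methods such as that of \cite{BCJ}.

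Our aim is to settle the question for the value function of the basket put in the Black--Scholes model. This option isolates the effect of early exercise: its payoff is a single ReLU neuron, and its European price is approximated at rate $n^{-1/2}$ by shallow networks with $n$ neurons. We measure errors with respect to the law of the assets and prove the following.
\begin{itemize}
\item The optimal rate of approximation by sums of $n$ arbitrary ridge functions is $n^{-5/(2(d-1))}$ for the American option and $n^{-3/(2(d-1))}$ for the Bermudan option. The constant in the lower bound is only polynomially small in $d$. Hence a shallow network needs $d^{2(d-1)/5}$ neurons already at an accuracy that is an inverse polynomial in $d$.
\item Regression methods return $\max(g,f)$, where $g$ is the payoff and $f$ the fitted function. One might expect this maximum to remove the difficulty. For the American option it does not, and the obstruction is the smooth fit at the exercise boundary.
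\item For equicorrelated assets, two hidden layers of polynomial size reach every inverse polynomial accuracy. This holds uniformly in the number of exercise dates and includes continuous exercise.
\end{itemize}
The lower bounds rest on a geometric result of independent interest: the exercise region is uniformly convex, with a modulus that is polynomial in $d$ and independent of the number of exercise dates.

For separations between shallow and deep networks we refer, for instance, to \cite{ES}, \cite{Daniely}, \cite{GGJ}, \cite{SRV}, \cite{BGO}, \cite{Safran} and the recent preprint \citep{Prod}. There the target is an explicit function selected for the purpose. Here both the target and the measure are dictated by the pricing problem, and the target has no closed form. Worst-case rates of ridge approximation are known for Sobolev classes (\cite{Maiorov}, \cite{GSSV}) and for classes of radial functions (\cite{KLM}), but these give no lower bound for a particular function. \cite{EW} showed that Barron functions cannot have curved kinks, which is a qualitative form of the obstruction used below. Concerning multi-asset exercise regions, see \cite{BD} for convexity and \cite{LaSa} for smoothness of the boundary. We are not aware of an earlier lower bound on the curvature, or of an earlier determination of the ridge approximation rate of an American option price.

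The article has three further sections. Section~\ref{sec:prelim} introduces the stopping problem and the approximation classes. Section~\ref{sec:main} states the results, the main one being Theorem~\ref{thm:main}. The proofs are collected in Section~\ref{sec:proofs}.

\subsection{Notation}
For $x,y\in\R^d$ we write $\|x\|$ for the Euclidean norm, $\bar x=\frac1d\sum_ix_i$ for the mean and $x\circ y$ for the componentwise product. The unit vectors are $e_i$, $\one=(1,\ldots,1)^\top$, and $\Bc(x,R)$ is the closed ball with centre $x$ and radius $R$. For functions, $\|\cdot\|_p$ refers to Lebesgue measure and $\hat f(\xi)=\int f(x)e^{-\mathrm{i}\xi\cdot x}dx$.

\section{Preliminaries}\label{sec:prelim}

\subsection{The optimal stopping problem}\label{subsec:stop}
Fix an interest rate $r>0$ and a maturity $T>0$. For each $d$ let $Z$ be a $d$-dimensional Brownian motion with covariance matrix $\Sigma=\Sigma^d$. The asset prices started at $x\in[0,\infty)^d$ are
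\[
X_t^x=e^{rt}\,x\circ Y_t,\qquad Y^i_t=\exp(Z^i_t-\Sigma_{ii}t/2),
\]
and the payoff is $g(x)=(1-\bar x)^+$. For $N\in\N$ the exercise dates are $0,T/N,\ldots,T$ (Bermudan option), and for $N=\infty$ they are all $t\in[0,T]$ (American option). The value function and the exercise region are
\[
V_d^N(x)=\sup_\tau\E[e^{-r\tau}g(X_\tau^x)],\qquad \Ec_d^N=\{x\in[0,\infty)^d\colon V_d^N(x)=g(x)\},
\]
where $\tau$ runs over the stopping times with values in the set of exercise dates.

We use the following standard facts, see \cite{PS} and \cite{JLL}. The value function is continuous and the discounted value process is a supermartingale. The first exercise date $\tau_x$ at which value and payoff agree is optimal. For $N=\infty$ the value is jointly continuous in $(T,x)$, and it is a smooth solution of the Black--Scholes equation on the part of $(0,\infty)^{1+d}$ where it exceeds the payoff. Finally, the value of a stopping problem for a diffusion with Lipschitz coefficients is the same in every filtration in which the driving noise is a Brownian motion.

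\subsection{Neural networks and ridge functions}
A ReLU network with $k$ hidden layers is a composition of $k+1$ affine maps, with $z\mapsto z^+$ applied componentwise between consecutive maps. Its size is the number of non-zero parameters. The lower bounds concern the class
\[
\Rc_{n,m}=\Big\{x\mapsto\sum_{j=1}^nh_j(A_jx)\ \colon\ A_j\in\R^{m\times d},\ h_j\colon\R^m\to\R\text{ Borel and locally bounded}\Big\}.
\]

\begin{example}
The class $\Rc_{n,1}$ contains every shallow network, i.e., every network with one hidden layer, that has $n$ neurons. The weights may be trained or random and of any size, and each neuron may have its own activation function. The class $\Rc_{n,m}$ also contains linear combinations of $n$ basis functions depending on at most $m$ assets each, forests of regression trees with $n$ leaves in total and depth at most $m$, and sums of $n$ deep networks whose first hidden layers have width at most $m$.
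\end{example}

\section{Expression Rates for Options with Early Exercise}\label{sec:main}

We first specify the models and recall the European benchmark. We then state the lower bounds, the upper bound for two hidden layers and the result on the exercise region.

\subsection{Framework}

\begin{assumption}\label{ass}
There exist $\sigma,t_0>0$ and $b\geq1$ such that for every $d$
\begin{itemize}
\item[(i)] $\Sigma^d_{ii}\le b^2$ for all $i$, and $\Sigma^d-\sigma^2(I+\one\one^\top)$ is positive semidefinite,
\item[(ii)] $\rho^d$ is the law of $X^{x^d}_{t_0}$ for some $x^d\in[1/b,b]^d$.
\end{itemize}
\end{assumption}

Part (i) says that each asset carries some idiosyncratic risk and some common market risk; the rest of the covariance is arbitrary. It holds for equicorrelated assets with a fixed volatility and a fixed correlation in $(0,1)$. Part (ii) describes the measure from which a regression algorithm samples when the option was written $t_0$ time units earlier.

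\begin{remark}
Assumption~\ref{ass} only serves to make constants uniform in $d$. In a single dimension $d$ it holds for every positive definite $\Sigma$ and all positive initial prices. Other strikes and other positive basket weights are obtained by rescaling the coordinates.
\end{remark}

\begin{example}\label{ex:european}
The European price $\E[e^{-rT}g(X^x_T)]$ is the expectation of a random ReLU neuron with values in $[0,1]$. An average of $n$ independent copies has mean square error at most $1/n$ at each $x$. Hence some shallow ReLU network with $n$ neurons has $L^2(\rho^d)$-error at most $n^{-1/2}$. This is the sampling argument of \cite{Barron} and \cite{GHJW}.
\end{example}

\subsection{Shallow networks}
The following theorem is our main result.

\begin{theorem}\label{thm:main}
Let Assumption~\ref{ass} hold and let $N\in\N\cup\{\infty\}$. Set $\beta=\frac32$ if $N<\infty$ and $\beta=\frac52$ if $N=\infty$. Then there exist $\q>0$ and finite constants $\kappa_d$ such that for all $d\geq6$, $1\le m\le d/2$ and $n\in\N$
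\begin{equation}\label{eq:main}
d^{-\q}\,n^{-\frac{\beta}{d-m}}\le\inf_{f\in\Rc_{n,m}}\Big(\int_{[d^{-\q},d^{\q}]^d}|V_d^N(x)-f(x)|^2\rho^d(dx)\Big)^{1/2}\le\kappa_d\,n^{-\frac\beta{d-m}}.
\end{equation}
The upper bound is attained by polynomials.
\end{theorem}

The proof is given in Section~\ref{subsec:mainproof}. In particular, a shallow network with $L^2(\rho^d)$-error at most $\varepsilon$ has at least
\begin{equation}\label{eq:neurons}
(d^{\q}\varepsilon)^{-(d-1)/\beta}
\end{equation}
neurons. This is the curse of dimensionality in its classical form. Already for seven assets the American price cannot be approximated at the European rate $n^{-1/2}$, so it satisfies no Barron-type condition that would imply this rate.

\subsection{Maximum with the payoff}
A function $\max(g,f)$ can approximate the value function even if $f$ is far from it in the exercise region. The next theorem shows that this freedom does not remove the curse of dimensionality when exercise is frequent. We use the convention $1/\infty=0$.

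\begin{theorem}\label{thm:max}
Let Assumption~\ref{ass} hold. Then there exists $\q>0$ such that for all $N\in\N\cup\{\infty\}$, all $d,m,n\in\N$ with $m\le\min(d/2,d-11)$ and all $f\in\Rc_{n,m}$ with $\|f\|_{L^2(\rho^d)}\le d$
\begin{equation}\label{eq:max}
\|V_d^N-\max(g,f)\|_{L^2(\rho^d)}\geq d^{-\q}\,n^{-\frac5{d-m-10}}-\frac{rT}N.
\end{equation}
\end{theorem}

The proof is also given in Section~\ref{subsec:mainproof}. The condition on $f$ does not restrict individual weights. It holds, e.g., for every orthogonal projection of a function with values in $[0,1]$.

\begin{corollary}\label{cor:cont}
In the setting of Theorem~\ref{thm:max} let $N<\infty$ and let $C^N_d$ be the continuation value at time $0$. Then for every $f\in\Rc_{n,m}$ the error $\|C^N_d-f\|_{L^2(\rho^d)}$ is at least the right hand side of \eqref{eq:max}.
\end{corollary}
\begin{proof}
We may assume that the error is at most $1$, so that $\|f\|_{L^2(\rho^d)}\le2$. Since $V^N_d=\max(g,C^N_d)$, we have $|V^N_d-\max(g,f)|\le|C^N_d-f|$.
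\end{proof}

Thus shallow networks cannot approximate continuation values with a size that is polynomial in $d$, $\varepsilon^{-1}$ and $N$.

\begin{remark}
Some term depending on $N$ is needed in \eqref{eq:max}, since $C^1_d$ is the European price. We do not know the optimal exponent in \eqref{eq:max}, and we have not tried to make $\q$ small. The results concern the approximation of value and continuation functions. They give no lower bound for the loss of an exercise rule.
\end{remark}

\subsection{Deep networks}
For fixed $N<\infty$, deep ReLU networks approximate $V^N_d$ with size polynomial in $d$ and $\varepsilon^{-1}$, see \cite{Gonon}. For the basket put this can also be seen directly. Replacing each expectation in the backward recursion by an average over $k$ samples gives a network with $N+1$ hidden layers, size $O(dk^N)$ and root mean square error at most $Nk^{-1/2}$. Theorem~\ref{thm:main} shows that this polynomial bound fails for one hidden layer, whatever the value of $N$.

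In this construction the depth and the exponent grow with $N$. The next theorem avoids this for equicorrelated assets and so covers the American option.

\begin{theorem}\label{thm:deep}
Let $\Sigma^d=\sigma_0^2\one\one^\top+\sigma_1^2I$ with $\sigma_0,\sigma_1>0$ and let $\rho^d$ be the law of $X^{\one}_{t_0}$, $t_0>0$. Then for each $a\in\N$ there exist $\kappa,\mathfrak r>0$ such that for all $d\in\N$ and $N\in\N\cup\{\infty\}$ there is a ReLU network $f$ with two hidden layers satisfying
\[
\mathrm{size}(f)\le\kappa d^{\mathfrak r}\qquad\text{and}\qquad\|V^N_d-f\|_{L^2(\rho^d)}\le\kappa d^{-a}.
\]
\end{theorem}

The proof is given in Section~\ref{subsec:deepproof}. The exponent $\mathfrak r$ depends on $a$, and we do not claim a bound that is jointly polynomial in $d$ and $\varepsilon^{-1}$. Together with \eqref{eq:neurons} the theorem yields an exponential separation between adjacent depths. For large $d$, the American basket put can be approximated with error $d^{-\q-1}$ by two hidden layers of polynomial size, while one hidden layer needs at least $d^{2(d-1)/5}$ neurons.

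\subsection{The exercise region}
The set $\Ec^N_d$ is convex. We describe it by its gauge
\[
\varphi^N_d(x)=\inf\{\lambda>0\colon x/\lambda\in\Ec^N_d\},\qquad x\in[0,\infty)^d .
\]

\begin{theorem}\label{thm:convex}
Let Assumption~\ref{ass} hold. Then there exists $c>0$ such that for all $d\geq2$, $N\in\N\cup\{\infty\}$ and $x',x''\in\Ec^N_d$
\[
\varphi^N_d\Big(\frac{x'+x''}2\Big)\le1-c\,\frac{\|x'-x''\|_\infty^2}{d^2}.
\]
\end{theorem}

The proof is given in Section~\ref{subsec:convexproof}. Although the payoff depends on a single linear form, the exercise boundary is curved in all $d-1$ tangential directions.

\section{Proofs}\label{sec:proofs}

Sections~\ref{subsec:aux}--\ref{subsec:reg} analyse the stopping problem. Sections~\ref{subsec:filter}--\ref{subsec:mainproof} prove the lower bounds, and Section~\ref{subsec:deepproof} proves Theorem~\ref{thm:deep}.

Throughout, Assumption~\ref{ass} holds, $d\geq2$, and we drop the indices $d$ and $N$. We also write $\rho$ for the density of $\rho^d$. The letters $c,C$ denote positive constants that may change from line to line and depend only on $r,T,t_0,\sigma,b$. In Sections~\ref{subsec:test} and \ref{subsec:mainproof} they may also depend on $N$ if $N$ is finite. Since $d\geq2$, constant factors can be absorbed into $d^C$.

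\subsection{Auxiliary results}\label{subsec:aux}
By Assumption~\ref{ass}(i) we may write $Z=\sigma B\one+\sigma W+Z'$ with independent Brownian motions $B$, $W$, $Z'$, of which $B$ and $W$ are standard and of dimension $1$ and $d$. We work in their filtration $(\Fc_t)$. Set
\[
M_t=e^{\sigma B_t-\sigma^2t/2},\qquad K_t=e^{-rt},\qquad S^x_t=\frac1d\sum_{i=1}^dx_iY^i_t\quad(x\in\R^d),
\]
and note that $\E[Y_t|B]=M_t\one$. Since $S^x$ is a martingale,
\begin{equation}\label{eq:u}
u(x):=V(x)-(1-\bar x)=\sup_\tau\E[(S^x_\tau-K_\tau)^+-(1-K_\tau)].
\end{equation}
Hence $u$ is convex, $0\le u(x)\le\bar x$, and in each coordinate $u$ is nondecreasing and $\frac1d$-Lipschitz. As $V>0$, we have $\Ec=\{u=0\}$. The same is true at every exercise date before $T$. It follows that $\tau_x$ is pathwise nondecreasing in each coordinate of $x$ and that $S^x_{\tau_x}<K_{\tau_x}$ on $\{\tau_x<T\}$. With $\mu_x=\E[\tau_x]$, which is positive for $x\notin\Ec$, we obtain
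\begin{equation}\label{eq:uopt}
u(x)=\E[\ind{\tau_x=T}(S^x_T-K_T)^+]-\E[1-K_{\tau_x}],\qquad\E[1-K_{\tau_x}]\geq rK_T\mu_x.
\end{equation}

\begin{lemma}\label{lem:basic}
\begin{itemize}
\item[(i)] There are constants $0<b_0\le b_1<1$ with $\{\bar x\le b_0\}\subset\Ec\subset\{\bar x\le b_1\}$ in $[0,\infty)^d$. The gauge $\varphi$ is convex and positively homogeneous, $\Ec=\{\varphi\le1\}$, $\bar x\le\varphi(x)\le C\bar x$ and $0\le\partial_i\varphi\le C/d$.
\item[(ii)] For $\lambda\geq0$ it holds that $u((1+\lambda)x)\geq u(x)+c\lambda\mu_x$.
\item[(iii)] For $t\in[T/2,T]$ and all $i$ it holds that
\[
\E[\ind{\tau_x\geq t}(1+|Z^i_t|^2+|Y^i_t|^2)]\le C\mu_x,\qquad\E[\ind{\tau_x\geq t}|S^x_t|^2]\le C\bar x^2\mu_x.
\]
\end{itemize}
\end{lemma}
\begin{proof}
(i) Let $b_0=2r/(2r+b^2)$. At $x=b_0de_i$ the basket is a single asset whose price does not exceed the exercise threshold $2r/(2r+\Sigma_{ii})$ of the perpetual put. So $\Ec$ contains these points, the origin, and their convex hull. For $x\in\Ec$ we have $\bar x\le1$, and conditioning on $B$ gives $1-\bar x=V(x)\geq\E[(K_T-M_T)^+]>0$. The statements on $\varphi$ follow because $\Ec$ is closed, convex and stable under decreasing a coordinate. In particular, subadditivity gives $\partial_i\varphi\le\varphi(e_i)$.

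(ii) Use $\tau_x$ in \eqref{eq:u} at $(1+\lambda)x$. This yields at least $u(x)+\lambda\E[(S^x_{\tau_x}-K_{\tau_x})^+]$, and the last expectation is at least $rK_T\mu_x$ by \eqref{eq:uopt}.

(iii) Write $\tau=\tau_x$. Then $\P(\tau\geq t)\le2\mu_x/T$ and $\E[|Z^i_{t\wedge\tau}|^2]\le b^2\mu_x$. For all $t\le T$, It\^o's isometry gives
\[
\E[|Y^i_{t\wedge\tau}-1|^2]\le2b^2\mu_x+2b^2\int_0^t\E[|Y^i_{s\wedge\tau}-1|^2]ds,
\]
so Gronwall's lemma proves the first bound. The second follows by Minkowski's inequality.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:convex}}\label{subsec:convexproof}
We take the optimal stopping time of a point just outside $\Ec$ and use it at $x'$ and $x''$. Paths that survive until maturity and end near the strike then produce a gain from convexity. \cite{LT} use a comparison of this kind for strict convexity of the one-asset price in the continuation region. The difficulty here is that survival is a rare event near the boundary. We therefore measure every term against the expected lifetime $\mu_x$, which cancels in the end.

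\begin{proof}[Proof of Theorem~\ref{thm:convex}]
$ $\newline
\textbf{1. Reduction to an estimate at maturity:}
Let $x'\neq x''$, $\lambda_0=\varphi(\frac{x'+x''}2)\in(0,1]$ and $\lambda\in(\lambda_0/2,\lambda_0)$. Set $x=\frac{x'+x''}{2\lambda}$ and $v=\frac{x'-x''}{2\lambda}$. Then $x\notin\Ec$, $\bar x\le2$ and $|v_j|\le x_j$ for all $j$. Write $\tau,\mu,S$ for $\tau_x,\mu_x,S^x$. Using $\tau$ in \eqref{eq:u} at the points $\lambda(x\pm v)\in\Ec$ gives
\[
0\geq\E\big[\ind{\tau=T}\big((S_T\pm S^v_T-K_T)^+-(1-\lambda)(S_T\pm S^v_T)\big)\big]-\E[1-K_\tau].
\]
We add these two inequalities and use \eqref{eq:uopt}, $u(x)>0$ and the identity $(y+z)^++(y-z)^+-2y^+=(|z|-|y|)^+$. With Lemma~\ref{lem:basic}(iii) this yields
\begin{equation}\label{eq:gain}
G:=\E\big[\ind{\tau=T}(|S^v_T|-|S_T-K_T|)^+\big]\le2(1-\lambda)\E[\ind{\tau=T}S_T]\le C(1-\lambda)\mu.
\end{equation}
Fix $i$ with $|v_i|=\|v\|_\infty$. It suffices to prove
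\begin{equation}\label{eq:gainlow}
G\geq c\mu(v_i/d)^2,
\end{equation}
since the theorem then follows from \eqref{eq:gain} by cancelling $\mu$ and letting $\lambda\uparrow\lambda_0$.

\textbf{2. No exercise just below the strike:}
Let $H_t=\log(S_t/K_t)$ and $\omega(s)=\frac\sigma2\sqrt{s\log(1/s)}$. We claim that for a small constant $s_0$, almost surely,
\begin{equation}\label{eq:funnel}
0<T-\tau\le s_0\quad\Longrightarrow\quad H_\tau<-\omega(T-\tau).
\end{equation}
On $\{\tau<T\}$ write $s=T-\tau$. Exercising at $\tau$ is at least as good as waiting until $T$, so put-call parity gives $\E[(S_T-K_T)^+|\Fc_\tau]\le K_\tau-K_T\le rsK_\tau$. Suppose $H_\tau\geq-\omega(s)$. Conditioning on $B$ and using $e^z-1\geq z$, we get
\[
rs\geq\E[(e^{-\omega(s)}M_s-1)^+]\geq\E[(\sigma B_s-\sigma^2s/2-\omega(s))^+],
\]
where $s$ is held fixed in the expectations. For small $s$ the event $\{B_s\geq\frac34\sqrt{s\log(1/s)}\}$ has probability at least $s^{1/3}$, and on it the last integrand is at least $\sqrt s$. Thus $rs\geq s^{5/6}$, which is false for small $s$.

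\textbf{3. Surviving paths above the strike:}
Let $h\le\min(s_0,T/2,e^{-1})$ be a small constant and $t_1=T-h$. We have $\E[|S_T-S_{t_1}|\,|\Fc_{t_1}]\le C\sqrt h\,S_{t_1}$. So \eqref{eq:uopt} and Lemma~\ref{lem:basic}(iii) imply
\[
rK_T\mu\le\E[\ind{\tau>t_1}(S_T-K_T)^+]\le\E[\ind{\tau>t_1}(S_{t_1}-K_{t_1})^+]+C\sqrt h\,\mu.
\]
For small $h$ the last expectation is therefore at least $c\mu$. By the Cauchy--Schwarz inequality and Lemma~\ref{lem:basic}(iii) it follows that $\P(\tau>t_1,H_{t_1}>0)\geq c\mu$. By Chebyshev's inequality and the same lemma, for a large constant $\Lambda$ the event
\[
\Omega_1=\{\tau>t_1,\ 0<H_{t_1}\le\Lambda,\ \log Y^i_{t_1}\geq-\Lambda\}\in\Fc_{t_1}
\]
still satisfies $\P(\Omega_1)\geq c\mu$. The further smallness conditions on $h$ below do not involve $\Lambda$.

\textbf{4. Isolating one increment of the common factor:}
Let $\Delta=B_T-B_{t_1}$. Let $\mathcal G$ be generated by $\Fc_{t_1}$, $W$, $Z'$ and the bridge $B_t-B_{t_1}-\frac{t-t_1}h\Delta$, $t\in[t_1,T]$. Then $\Delta$ is independent of $\mathcal G$. Since $B$ enters all assets through the same factor, the random variables
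\[
R_s=H_{T-s}-\tfrac shH_{t_1}-(1-\tfrac sh)H_T\quad(0<s\le h),\qquad H'=H_T-\sigma\Delta,\qquad Q=|S^v_T|/S_T\le1
\]
are $\mathcal G$-measurable. We claim that for a small constant $c_1$ the event
\[
\Omega_2=\{R_s\geq-\omega(s)\text{ for all }s\in(0,h]\}\cap\{|H'|\le\Lambda+1\}\cap\{Q\geq c_1|v_i|/d\}\in\mathcal G
\]
satisfies $\P(\Omega_2|\Fc_{t_1})\geq\frac12$ on $\Omega_1$. In the rest of this step, probabilities are conditional on $\Fc_{t_1}$ and we work on $\Omega_1$.

The It\^o process $H$ has drift and volatility bounded by $C$. For small $\delta\le h$ the exponential martingale inequality shows that $\sup_{s\le\delta}|H_T-H_{T-s}|>\frac12\omega(\delta/2)$ has probability at most $2\delta^c$. We sum over $\delta=2^{-j}h$, $j\geq0$. If $h$ is small, then with probability at least $0.8$
\[
|H_T-H_{T-s}|\le\tfrac12\omega(s)\le\tfrac12\ \text{ for all }s\in(0,h],\qquad|\sigma\Delta|\le\tfrac12.
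\]
In that case $|H'|\le\Lambda+1$ and $S_T\le e^{\Lambda+1}$. Moreover $R_s\geq-\frac12\omega(s)-\frac s{2h}\omega(h)\geq-\omega(s)$, since $\omega(s)/s$ is decreasing.

Next write $Y^i_T=\tilde Ye^{\sigma(W^i_T-W^i_{t_1})}$. If $h$ is small, then $\tilde Y\geq e^{-\Lambda-1}$ with probability at least $0.9$. The second factor has a bounded density and is independent of $\Fc_{t_1}$, $\tilde Y$ and $(Y^j_T)_{j\neq i}$. Hence $|S^v_T|\le\epsilon|v_i|/d$ has probability at most $0.1+C\epsilon$. Choosing $\epsilon$ small proves the claim.

\textbf{5. Conclusion:}
Given $\mathcal G$, the variable $H_T$ is normal with mean $H'$ and variance $\sigma^2h$. On $\Omega_1\cap\Omega_2$ it thus lies in $[0,Q/2]$ with conditional probability at least $cQ$. When this happens, $H_{T-s}\geq R_s\geq-\omega(s)$ for all $s\in(0,h]$, so that $\tau=T$ by \eqref{eq:funnel}. Furthermore,
\[
|S^v_T|-|S_T-K_T|=S_T\big(Q-(1-e^{-H_T})\big)\geq K_TQ/2.
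\]
Therefore $G\geq c\,\P(\Omega_1\cap\Omega_2)(v_i/d)^2$, which gives \eqref{eq:gainlow}.
\end{proof}

\subsection{Regularity of the value function}\label{subsec:reg}
The next lemma describes how $u$ leaves the exercise region. Let $\Ac=\frac12\sum_{i,j}\Sigma_{ij}x_ix_j\partial_{ij}$.

\begin{lemma}\label{lem:reg}
If $N<\infty$, then $u\geq c(\varphi-1)^+/N$. If $N=\infty$, then the following holds on $(0,\infty)^d$.
\begin{itemize}
\item[(i)] $u\le C((\varphi-1)^+)^2$.
\item[(ii)] $\nabla u$ is locally Lipschitz, and there is a function $\theta$ with $|\theta(x)|\le C(1+\bar x)$ such that almost everywhere
\begin{equation}\label{eq:pde}
\Ac u=r\ind{\varphi>1}+\theta+r(u-x\cdot\nabla u).
\end{equation}
On $[1/\Lambda,\Lambda]^d$, $\Lambda\geq1$, we have $\|\nabla^2u\|\le C\Lambda^3$, and $\theta$ has total variation at most $C\Lambda$ along every segment parallel to a coordinate axis.
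\item[(iii)] $|\Ac u-r|\le C(\varphi-1)$ on $\{1<\varphi\le2\}$.
\end{itemize}
\end{lemma}
\begin{proof}
Let $N<\infty$ and $0<\lambda<\varphi(x)-1$. The point $x/(1+\lambda)$ is not in $\Ec$, so its optimal stopping time is at least $T/N$. Lemma~\ref{lem:basic}(ii) gives $u(x)\geq c\lambda/N$, as required.

Now let $N=\infty$ and write $u_t$ for the function \eqref{eq:u} with maturity $t$. Set $\theta=\partial_Tu_T$ outside $\Ec$ and $\theta=0$ on $\Ec$. Outside $\Ec$, \eqref{eq:pde} is the Black--Scholes equation for $V$.

We compute $\theta$ by Brownian scaling, cf.\ \cite{JLL}. Let $x\notin\Ec$. For $\kappa>0$ the time $\kappa\tau_x$ is a stopping time for the Brownian motion $\sqrt\kappa Z_{t/\kappa}$. Hence
\[
u_{\kappa T}(x)\geq\E\Big[\ind{\tau_x=T}\Big(\frac1d\sum_ix_ie^{\sqrt\kappa Z^i_T-\kappa\Sigma_{ii}T/2}-K_{\kappa T}\Big)^+\Big]-\E[1-K_{\kappa\tau_x}],
\]
with equality at $\kappa=1$. Both sides are differentiable at $\kappa=1$, the right hand side because $\P(S^x_T=K_T)=0$. Their derivatives therefore agree:
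\begin{equation}\label{eq:theta}
T\theta(x)=\E\Big[\ind{\tau_x=T,\,S^x_T>K_T}\Big(rTK_T+\frac1{2d}\sum_ix_iY^i_T(Z^i_T-\Sigma_{ii}T)\Big)\Big]-\E[r\tau_xK_{\tau_x}].
\end{equation}
This also holds on $\Ec$, where $\tau_x=0$. For each path, the indicator and $\tau_x$ are monotone in each coordinate of $x$, and the inner bracket is affine in $x$. This gives the bound on the variation of $\theta$. From \eqref{eq:theta} and Lemma~\ref{lem:basic}(iii) we also get
\begin{equation}\label{eq:thetamu}
|\theta(x)|\le C(1+\bar x)\mu_x.
\end{equation}
The constant is uniform over maturities in $[T/2,T]$. Since $t\mapsto u_t(x)$ is continuous and nondecreasing, it follows that $u_T(x)-u_{T-t}(x)\le C(1+\bar x)t$ for $t\le T/2$.

Let $x\in\Ec$ and $t\le T/2$. The supermartingale property gives $\E[u_{T-t}(X^x_t)]\le e^{rt}-1$, and so $\E[u(X^x_t)]\le Ct$. Conditioning on $B$ and using convexity and monotonicity, we obtain $\E[u(M_tx)]\le Ct$. As $\P(M_t\geq1+\sqrt t)\geq c$, this shows $u((1+\lambda)x)\le C\lambda^2$ for $0\le\lambda\le\sqrt{T/2}$. For larger $\lambda$ the same bound follows from $u((1+\lambda)x)\le1+\lambda$. This proves (i).

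By (i), the convex function $u$ is differentiable at each point of $\Ec$, with gradient zero. Being smooth elsewhere, it is continuously differentiable. Outside $\Ec$, convexity and $\Sigma\succeq\sigma^2I$ give $\Ac u\geq\frac12\sigma^2(\min_ix_i)^2\|\nabla^2u\|$, so \eqref{eq:pde} bounds the Hessian. Every segment meets $\Ec$ in a subsegment, hence $\nabla u$ is locally Lipschitz. This proves (ii).

Finally, let $\lambda=\varphi(x)-1\in(0,1]$. Lemma~\ref{lem:basic}(ii), convexity and (i) yield
\[
c\mu_x\le x\cdot\nabla u(x)\le u((1+\lambda)x)/\lambda\le C\lambda.
\]
Inserting this, (i) and \eqref{eq:thetamu} into \eqref{eq:pde} proves (iii).
\end{proof}

The following lemma shows that $u$ has $\beta$ derivatives in the $L^2$ sense of Nikolskii, where $\beta$ is as in Theorem~\ref{thm:main}. Constants of the form $d^{Cd}$ will suffice.

\begin{lemma}\label{lem:tail}
Let $q\geq1$. There is a compactly supported function $\tilde u$ that agrees with $u$ on $[d^{-q},d^q]^d$ and satisfies
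\[
\|\tilde u\|_2\le d^{Cd},\qquad\Big(\int_{\|\xi\|\geq s}|\hat{\tilde u}(\xi)|^2d\xi\Big)^{1/2}\le d^{Cd}s^{-\beta}\quad\text{for all }s\geq1.
\]
Here $C$ may depend on $q$.
\end{lemma}
\begin{proof}
Let $\tilde u=\chi u$, where $\chi$ is a smooth cutoff that equals $1$ on $[d^{-q},d^q]^d$, vanishes outside $[\frac12d^{-q},2d^q]^d$ and has derivatives up to order three bounded by $d^C$.

Suppose that a function $h$ is bounded by $d^C$, is supported in a cube of side $d^C$ and has variation at most $d^C$ along each line in direction $e_i$. Then $\|h(\cdot+te_i)-h\|_2^2\le d^{Cd}t$ for $t>0$. Plancherel's theorem and averaging over $t\in[0,2/s]$ give
\begin{equation}\label{eq:bv}
\int_{|\xi_i|\geq s}|\hat h(\xi)|^2d\xi\le d^{Cd}s^{-1},\qquad s>0.
\end{equation}
If $N<\infty$, we apply this to $h=\partial_i\tilde u$, using that $\partial_iu$ is monotone in $x_i$. The claim follows since $\|\xi\|\geq s$ implies $|\xi_i|\geq s/\sqrt d$ for some $i$.

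If $N=\infty$, let $v(y)=\tilde u(e^{y_1},\ldots,e^{y_d})$ and $h=\frac12\sum_{i,j}\Sigma_{ij}\partial_{ij}v$. By Lemma~\ref{lem:reg}(ii), $h$ is the sum of a $d^C$-Lipschitz function and of $\chi\cdot(r\ind{\varphi>1}+\theta)$ written in the coordinates $y$. So \eqref{eq:bv} holds for every $i$. As $|\hat h(\xi)|\geq\frac12\sigma^2\|\xi\|^2|\hat v(\xi)|$, the claimed bounds hold for $v$. Splitting $\hat v$ at $\|\xi\|=s$ and summing over dyadic shells, we get $v=v_1+v_2$ with
\[
\|v_1\|_{H^3}\le d^{Cd}s^{1/2},\qquad\|v_2\|_2\le d^{Cd}s^{-5/2}.
\]
We multiply by a second cutoff equal to $1$ on the support of $v$ and return to the coordinates $x$. This changes the two norms by a factor of at most $d^{Cd}$. Hence $\tilde u$ has a decomposition with the same bounds, which implies the claim.
\end{proof}

\subsection{A filter for ridge functions}\label{subsec:filter}
The Fourier transform of $f\in\Rc_{n,m}$ is carried by $n$ subspaces of dimension at most $m$. For $m=1$ this is the starting point of \cite{ES}. We control $f$ only on a bounded set and so need a version that is local in space. It is built from differential operators whose symbols vanish on these subspaces, a classical device in ridge approximation (cf.\ \cite{LP}).

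\begin{lemma}\label{lem:filter}
Let $f\in\Rc_{n,m}$ with $m\le d$, let $R>0$ and $s\geq16/R$. There is an even function $\mathfrak m\colon\R^d\to[0,1]$ with the following properties.
\begin{itemize}
\item[(i)] If $\psi\in L^2(\R^d)$ has compact support, then the function with Fourier transform $\mathfrak m\hat\psi$ is supported within distance $R$ of the support of $\psi$. It is orthogonal to $f$ and to all affine functions.
\item[(ii)] For each $t\geq s$, the mean of $1-\mathfrak m$ over $\{\|\xi\|=t\}$ is at most $d^{Cd}n(Rs)^{m-d}$.
\end{itemize}
\end{lemma}
\begin{proof}
Let $k=\lfloor Rs/16\rfloor$ and let $\mathcal H$ be the space of homogeneous polynomials of degree $k$, with the inner product of the uniform distribution on the unit sphere. Then $\dim\mathcal H\geq(k/d)^{d-1}$. The polynomials in $\mathcal H$ that vanish on the row spaces of $A_1,\ldots,A_n$ form a subspace of codimension at most $n(2k)^{m-1}$. Let $(P_j)$ be an orthonormal basis of this subspace and $P=\sum_jP_j^2/\dim\mathcal H$. By rotation invariance, the squares of an orthonormal basis of $\mathcal H$ sum to $\dim\mathcal H$ on the unit sphere. Hence $0\le P\le1$ there, and the mean of $1-P$ is at most $d^{Cd}nk^{m-d}$.

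With $\epsilon=R/(8k)$ define
\[
\kappa(\xi)=\Big(\frac{\sin(\epsilon\|\xi\|)}{\epsilon\|\xi\|}\Big)^2,\qquad\Theta=\sum_{j=k}^{4k}\binom{4k}j(1-\kappa)^j\kappa^{4k-j},\qquad\mathfrak m(\xi)=P(\xi)\frac{\Theta(\xi)}{\|\xi\|^{2k}}.
\]
Then $0\le\mathfrak m\le1$. For $\|\xi\|\geq s$ we have $\kappa\le\frac14$, and Hoeffding's inequality gives $1-\Theta\le e^{-2k}\le d^dk^{m-d}$. This proves (ii).

By the Paley--Wiener--Schwartz theorem, $\kappa$ and $(1-\kappa)/\|\xi\|^2$ are Fourier transforms of distributions supported in $\Bc(0,2\epsilon)$. So $\Theta/\|\xi\|^{2k}$ is the Fourier transform of a distribution supported in $\Bc(0,R)$. For smooth $\psi$, the function in (i) is thus $\pm P(\partial)\phi$ with a smooth $\phi$ supported within distance $R$ of the support of $\psi$. It is orthogonal to affine functions because $P$ is homogeneous of degree $2k\geq2$. In orthonormal coordinates adapted to the row space of $A_j$, every monomial of $P(\partial)$ contains a derivative in a direction along which $h_j(A_jx)$ is constant. Integrating in that direction first gives $\int h_j(A_jx)P(\partial)\phi(x)\,dx=0$. The case of general $\psi$ follows by mollification.
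\end{proof}

\subsection{Test functions on the exercise boundary}\label{subsec:test}
We now select a random point of the exercise boundary near which the boundary is almost flat. Theorem~\ref{thm:convex} ensures that the normal direction at this point is well spread.

\begin{lemma}\label{lem:sample}
There is a constant $C_0$ such that for each $0<L\le d^{-C_0}$ there exist a probability measure $\Q$ and random vectors $X,x_*,p$ with the following properties.
\begin{itemize}
\item[(i)] $X,x_*\in[c/d,Cd]^d$, $\varphi(x_*)=1$, $\|X-x_*\|\le L/(2\sqrt d)$ and $\rho(X)\geq e^{-Cd}$. The density of $X$ is at most $CdL^{-1}\rho$.
\item[(ii)] $c\le\sqrt d\,\|p\|\le C$, and $0\le\varphi(x)-1-p\cdot(x-x_*)\le d^CL^2$ for $x\in\Bc(x_*,5L)$.
\item[(iii)] $\nu=p/\|p\|$ has a density of at most $d^{Cd}$ with respect to surface measure on the unit sphere.
\end{itemize}
\end{lemma}
\begin{proof}
Let $X=X^{x^d}_{t_0}=e^{\sigma B_{t_0}}U$, so that $U$ is independent of $B$ and has a density. Set $x_*=U/\varphi(U)$ and $p=\nabla\varphi(U)=\nabla\varphi(x_*)$, which exists almost surely. For $0<h\le\frac12$ let
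\[
\Gamma=\sum_{i=1}^d\big[\varphi(U+hU_ie_i)+\varphi(U-hU_ie_i)-2\varphi(U)\big].
\]
Each summand is nonnegative. A shift of the Gaussian variable $W^i_{t_0}$ gives
\[
\E[\varphi(U+(e^t-1)U_ie_i)]=\E\big[\varphi(U)\exp\big(tW^i_{t_0}/(\sigma t_0)-t^2/(2\sigma^2t_0)\big)\big].
\]
Since $\E[\varphi(U)^2]\le C$, the first two derivatives of this function of $t$ are bounded by $C$ on $[-1,1]$. Taking $t=\log(1\pm h)$ shows $\E[\Gamma]\le Cdh^2$. Call $U$ good if
\[
\|U\|^2\le\Lambda d,\qquad\textstyle\sum_iU_i^{-1}\le\Lambda d,\qquad\Gamma\le\Lambda dh^2.
\]
For a large constant $\Lambda$ this has probability at least $\frac12$. If $U$ is good, then $c\le\varphi(U)\le C$, $\|x_*\|\le C\sqrt d$ and $\min_ix_{*,i}\geq c/d$.

Let $\Q$ be $\P$ conditioned on the event that $U$ is good and $1\le\varphi(X)\le1+c_1L/d$, where $c_1$ is a small constant. Given a good $U$, the second condition has probability between $cL/d$ and $CL/d$. This gives the bound on the density of $X$. It also shows that the law of $U$ under $\Q$ is at most $C$ times its law under $\P$. We have $\|X-x_*\|=(\varphi(X)-1)\|x_*\|\le L/(2\sqrt d)$. Furthermore $\sum_i(\log X_i)^2\le\sum_i(X_i+X_i^{-1})\le Cd$. Together with $\Sigma\succeq\sigma^2I$ and $\det\Sigma\le b^{2d}$, the formula for the lognormal density gives $\rho(X)\geq e^{-Cd}$. This proves (i).

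The bounds on $\|p\|$ follow from $p\cdot x_*=1$ and Lemma~\ref{lem:basic}(i). The function in (ii) is convex and nonnegative. At the points $x_*\pm hx_{*,i}e_i$, and hence on their convex hull, it is at most $\Gamma/\varphi(U)\le Cdh^2$. With $h=Cd^{3/2}L$ this convex hull contains $\Bc(x_*,5L)$. This proves (ii).

For (iii), consider two good realizations, marking the second by primes, and let $\Delta=\|x_*-x_*'\|_\infty$. By Theorem~\ref{thm:convex},
\[
1+\tfrac12p\cdot(x_*'-x_*)\le\varphi\big(\tfrac12(x_*+x_*')\big)\le1-c\Delta^2/d^2.
\]
Hence $\nu\cdot(x_*-x_*')\geq c\Delta^2d^{-3/2}$. Adding the same inequality with the roles exchanged, we obtain $\Delta\le Cd^2\|\nu-\nu'\|$. Note that $U_i/U_1=x_{*,i}/x_{*,1}$. So if $U$ is good and $\nu$ lies in a given spherical cap of diameter $\epsilon$, then each $\log(U_i/U_1)$, $i\geq2$, lies in a fixed interval of length $Cd^3\epsilon$. Under $\P$ and given $W^1$ and $Z'$, these $d-1$ variables are independent and normal with variance $\sigma^2t_0$. The cap therefore has $\Q$-probability at most $C(Cd^3\epsilon)^{d-1}$. As this holds for all caps, (iii) follows by differentiation of measures.
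\end{proof}

Fix a constant $q_0\geq1$ such that $D=[d^{-q_0},d^{q_0}]^d$ always contains $\Bc(X,d^{-q_0})$. On $D$ we have $\|\nabla\log\rho\|\le d^C$. We can thus fix $R=d^{-C}$, independent of $L$, such that
\begin{equation}\label{eq:R}
\Bc(X,2R)\subset D\qquad\text{and}\qquad\rho\geq\tfrac12\rho(X)\geq e^{-Cd}\ \text{ on }\Bc(X,2R).
\end{equation}

The test functions are averages of wave packets of thickness $\ell$ and width about $\sqrt\ell$, the scaling known from curvelets (\cite{CD}). As in \cite{SX}, the profile has many vanishing moments. Let $P_{2d}$ be the Legendre polynomial of degree $2d$, let $a=1/(16d^2)$ and set
\[
w(y)=P_{2d}(y+1-a)\,\ind{a-2\le y\le a}.
\]
Recall that $P_{2d}(1)=1$ and that $|P_{2d}|\le1$ and $|P_{2d}'|\le4d^2$ on $[-1,1]$. Therefore
\begin{equation}\label{eq:w}
|w|\le1,\qquad w\geq\tfrac12\text{ on }[-a,a],\qquad\int y^jw(y)\,dy=0\ \text{ for }0\le j<2d.
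\end{equation}
For a large constant $A$ let
\[
\delta=d^{-A},\qquad0<\ell\le\delta^5,\qquad L=\sqrt{\delta\ell},
\]
so that $\ell/L\le\delta^2$ and $L\le\delta^3\le R/3$. Take $\Q,X,x_*,p,\nu$ from Lemma~\ref{lem:sample}. Let $\zeta$ be the convolution of the uniform density on $\Bc(0,L)$ with itself, and define
\[
y(x)=\frac{\nu\cdot(x-x_*)}\ell,\qquad\Phi_\pm(x)=\frac L\ell\,w(\pm y(x))\,\zeta(x-X),\qquad\psi_\pm=\E_\Q[\Phi_\pm].
\]

\begin{lemma}\label{lem:test}
The constant $A$ can be chosen such that the following holds for all $0<\ell\le\delta^5$.
\begin{itemize}
\item[(i)] $\E_\Q[|\Phi_\pm(x)|]\le d^C\ell^{-1}\rho(x)$ and $\|\psi_\pm\|_1\le d^C$. On the support of $\Phi_\pm$ we have $g(x)=1-\bar x$.
\item[(ii)] $\int u\psi_+\geq d^{-C}\ell^{\beta-1/2}$. If $N=\infty$, then also $\int u\psi_-\le-d^{-C}\ell^2$, and $u\geq d^{-C}\ell^2$ on $\{\Phi_-<0\}$.
\item[(iii)] There is a radial function $\Psi\geq|\hat\psi_\pm|$ with $\|\Psi\|_\infty\le d^{Cd}\ell^{(d-1)/2}$ and $\|\Psi\|_2\le d^{Cd}\ell^{-1/2}$.
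\end{itemize}
\end{lemma}
\begin{proof}
In Steps 1--3 the constants do not depend on $A$.

\textbf{1. Size:}
A one-dimensional marginal of the uniform distribution on $\Bc(0,L)$ has density proportional to $(1-t^2/L^2)^{(d-1)/2}$. For $|t|\le L/\sqrt d$ this density is at least half of its maximum, so the maximum lies in $[1/(2L),\sqrt d/L]$. Let $\zeta_1$ be the marginal density of $\zeta$ and $\varsigma(y)=L\zeta_1(\ell y-\nu\cdot(X-x_*))$. It follows that
\begin{equation}\label{eq:marg}
\tfrac1{16\sqrt d}\le\varsigma\le\sqrt d,\qquad|\varsigma'|\le2d\ell/L\le2d\delta\qquad\text{on }[-2,2].
\end{equation}
The map $x\mapsto y(x)$ sends the measure $\frac L\ell\zeta(x-X)dx$ to $\varsigma(y)dy$. In particular $\|\Phi_\pm\|_1\le2\sqrt d$. By Lemma~\ref{lem:sample}(i) and \eqref{eq:R} we have $\E_\Q[\zeta(x-X)]\le CdL^{-1}\rho(x)$. The support of $\Phi_\pm$ lies in $\Bc(x_*,3L)\cap\{|y|\le2\}$, where $\bar x\le b_1+3L<1$ if $A$ is large. This proves (i).

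\textbf{2. The Bermudan option:}
By Lemma~\ref{lem:sample}(ii), on $\Bc(x_*,5L)$ we have
\begin{equation}\label{eq:flat}
\|p\|\ell\,y\le\varphi-1\le\|p\|\ell\,(y+\eta),\qquad\eta=d^C\delta,
\end{equation}
and $\eta\le a$ if $A$ is large. Hence $u$ vanishes wherever $\Phi_+<0$. If $N<\infty$, then Lemma~\ref{lem:reg}, \eqref{eq:w} and \eqref{eq:marg} give
\[
\int u\Phi_+\geq c\|p\|\ell\int_0^ay\,\varsigma(y)\,dy\geq d^{-C}\ell.
\]

\textbf{3. The American option:}
Let $N=\infty$ and $\alpha=\frac12\sum_{i,j}\Sigma_{ij}x_{*,i}x_{*,j}\nu_i\nu_j\in[d^{-C},d^C]$. We claim that
\begin{equation}\label{eq:blowup}
\Big|u(x)-\frac r{2\alpha}\ell^2(y(x)^+)^2\Big|\le d^C\delta\ell^2\qquad\text{for }x\in\Bc(x_*,3L)\text{ with }|y(x)|\le2.
\end{equation}
By \eqref{eq:flat} and Lemma~\ref{lem:reg}(i), $0\le u\le C\ell^2$ on $\Bc(x_*,5L)\cap\{y\le3\}$. By convexity it follows that on $\Bc(x_*,4L)\cap\{y\le2\}$
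\begin{equation}\label{eq:grad}
\|\nabla u\|\le C\ell,\qquad|\partial_eu|\le C\ell^2/L\quad\text{for unit vectors }e\perp\nu.
\end{equation}
Fix $x$ as in \eqref{eq:blowup} and let $x_1$ be its projection onto $\{y=0\}$. Let $\mathcal Z\subset\nu^\perp$ be a centred cube of side $\delta L$. For $|t|\le2\ell$ let $\bar u(t)$ be the mean of $u$ over $x_1+t\nu+\mathcal Z$, a subset of $\Bc(x_*,4L)$. By \eqref{eq:grad}, $|\bar u(\ell y(x))-u(x)|\le C\sqrt d\,\delta\ell^2$.

We now average $\Ac u$ over the same sets, working in the orthonormal basis given by $\nu$ and the edges of $\mathcal Z$. Since $\|\nabla^2u\|\le d^C$, freezing the coefficients of $\Ac$ at $x_*$ causes an error of at most $d^CL$. Each second derivative other than $\partial_\nu^2u$ can be integrated along an edge, so by \eqref{eq:grad} its mean is at most $C\ell/(\delta L)\le C\delta$ in absolute value. Lemma~\ref{lem:reg}(iii) and \eqref{eq:flat} thus yield
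\[
|\alpha\bar u''(t)-r\ind{t>0}|\le d^C\delta+r\ind{-\eta\ell\le t\le0}
\]
for almost all $|t|\le2\ell$. As $\bar u(t)=0$ for $t\le-\eta\ell$, integrating twice proves \eqref{eq:blowup}.

By \eqref{eq:w} we have $\int(y^+)^2w(y)dy=-\int(y^+)^2w(-y)dy\geq a^3/6$. Combining this with \eqref{eq:marg} and \eqref{eq:blowup} gives
\[
\pm\int u\Phi_\pm\geq\Big(\frac{r\varsigma(0)a^3}{12\alpha}-d^C\delta\Big)\ell^2.
\]
On $\{\Phi_-<0\}$ we have $y>a$, and so $u\geq(\frac{ra^2}{2\alpha}-d^C\delta)\ell^2$. Choosing $A$ large proves (ii). From now on $A$ is fixed, and constants may depend on it.

\textbf{4. Fourier transform:}
Fourier inversion for $w$ gives
\[
|\hat\Phi_\pm(\xi)|\le L\int_\R|\hat w(\ell t)|\,\hat\zeta(\xi-t\nu)\,dt.
\]
Here $|\hat w|$ is even, $\hat\zeta$ is radial and nonnegative, and $\|\hat\zeta\|_1=(2\pi)^d\zeta(0)\le d^{Cd}L^{-d}$. We take expectations, apply Lemma~\ref{lem:sample}(iii) and read $t\nu$ as polar coordinates. This gives
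\[
|\hat\psi_\pm|\le\Psi:=d^{Cd}\,\Psi_0*\hat\zeta,\qquad\Psi_0(\xi)=L\,|\hat w(\ell\|\xi\|)|\,\|\xi\|^{1-d}.
\]
The vanishing moments imply $|\hat w(t)|\le4|t|^{d-1}$. With Plancherel's theorem we get $\int_0^\infty|\hat w(t)|^2t^{1-d}dt\le C$. Hence $\|\Psi_0\|_\infty\le4L\ell^{d-1}$ and $\|\Psi_0\|_2\le CL\ell^{d/2-1}$. Young's inequality and $L=\sqrt{\delta\ell}$ now give (iii).
\end{proof}

\subsection{Proof of Theorems~\ref{thm:main} and \ref{thm:max}}\label{subsec:mainproof}
Both lower bounds follow the same plan. The test function $\psi_\pm$ detects the singularity of $u$. Its spectrum is spread over all directions, so a small correction makes it orthogonal to $f$. The constants $d^{Cd}$ appear only in this correction, where they are offset by $d$-th powers of small quantities.

Let $d\geq6$, $m\le d/2$, $f\in\Rc_{n,m}$ and $F=f-(1-\bar x)$, so that $V-f=u-F$. Let $\ell\le\delta^5$ and $s\geq16/R$, with $R$ from \eqref{eq:R}. Take $\mathfrak m$ from Lemma~\ref{lem:filter} and let $\psi_\pm'$ be the function with Fourier transform $(1-\mathfrak m)\hat\psi_\pm$. By Lemma~\ref{lem:filter}(i) and \eqref{eq:R},
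\begin{equation}\label{eq:orth}
\int F\psi_\pm=\int F\psi_\pm',\qquad\psi_\pm\text{ and }\psi_\pm'\text{ are supported in }D\cap\{\rho\geq e^{-Cd}\}.
\end{equation}
Set $\vartheta=(s\ell)^{d/2}+(ns^{m-d})^{1/2}$. We claim that
\begin{equation}\label{eq:corr}
\|\psi_\pm'\|_2\le d^{Cd}\ell^{-1/2}\vartheta,\qquad\Big|\int u\psi_\pm'\Big|\le d^{Cd}\ell^{\beta-1/2}(s\ell)^{-\beta}\vartheta.
\end{equation}
Since $\Psi$ is radial, Lemma~\ref{lem:filter}(ii) and Lemma~\ref{lem:test}(iii) give
\[
\int_{\|\xi\|\geq s}(1-\mathfrak m)^2\Psi^2\le d^{Cd}ns^{m-d}\ell^{-1}.
\]
On $\{\|\xi\|<s\}$ we use the bound on $\|\Psi\|_\infty$. This proves the first estimate. For the second, replace $u$ by the function $\tilde u$ of Lemma~\ref{lem:tail} with $q=q_0$ and apply Plancherel's theorem. The frequencies $\|\xi\|\geq s$ contribute at most $d^{Cd}s^{-\beta}(ns^{m-d}\ell^{-1})^{1/2}$. As $d/2-\beta\geq\frac12$, summing over dyadic shells gives $\int_{\|\xi\|<s}|\hat{\tilde u}|\le d^{Cd}s^{d/2-\beta}$. The remaining frequencies therefore contribute at most $d^{Cd}s^{d/2-\beta}\ell^{(d-1)/2}$. This proves \eqref{eq:corr}.

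\begin{proof}[Proof of Theorem~\ref{thm:main}]
$ $\newline
\textbf{1. Lower bound:}
For constants $A_1,A_2$ choose
\[
s=d^{A_2}n^{1/(d-m)},\qquad\ell=d^{-A_1}/s.
\]
Since $d/2-\beta\geq d/12$ and $d-m\geq d/2$, we have
\[
\vartheta\le(s\ell)^{-\beta}\vartheta\le d^{-A_1d/12}+d^{3A_1-A_2d/4}.
\]
Choosing first $A_1$ and then $A_2$ large, we make this smaller than $d^{-A_3d}$ for any prescribed constant $A_3$, and we ensure $\ell\le\delta^5$ and $s\geq16/R$. For large $A_3$, Lemma~\ref{lem:test}(ii), \eqref{eq:orth} and \eqref{eq:corr} give
\[
\int_D(V-f)(\psi_+-\psi_+')=\int u\psi_+-\int u\psi_+'\geq d^{-C}\ell^{\beta-1/2}.
\]
Similarly, Lemma~\ref{lem:test}(i), \eqref{eq:orth} and \eqref{eq:corr} give
\[
\int_D\frac{(\psi_+-\psi_+')^2}\rho\le2\|\psi_+\|_1\sup_D\frac{|\psi_+|}\rho+2e^{Cd}\|\psi_+'\|_2^2\le d^C\ell^{-1}.
\]
By the Cauchy--Schwarz inequality,
\[
\Big(\int_D|V-f|^2\rho\Big)^{1/2}\geq d^{-C}\ell^\beta\geq d^{-\q}n^{-\beta/(d-m)}
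\]
for a sufficiently large constant $\q\geq q_0$.

\textbf{2. Upper bound:}
In this step constants depend on $d$. Take $\tilde u$ from Lemma~\ref{lem:tail} with $q=\q$, and let $\Lambda$ bound $\|x\|$ on $[d^{-\q},d^\q]^d$. For large $k$ set $s=k/(6\Lambda)$. Restricting the Fourier inversion formula for $\tilde u$ to $\|\xi\|\le s$ causes an $L^2$-error $O(k^{-\beta})$. Replacing $e^{\mathrm{i}\xi\cdot x}$ by its Taylor polynomial of degree $k$ causes a further error $O(k^{d/2}2^{-k})$ on the cube. As $\rho$ is bounded there, polynomials of degree $k$ approximate $V$ with error $O(k^{-\beta})$.

There are $n=\binom{k+d-m}{d-m}\le(k+1)^{d-m}$ linear forms in $x_m,\ldots,x_d$ such that every polynomial of degree at most $k$ in these variables is a sum of univariate polynomials of these forms, see \cite[Section~4]{Pinkus}. Treating $x_1,\ldots,x_{m-1}$ as parameters shows that $\Rc_{n,m}$ contains all polynomials of degree at most $k$ on $\R^d$, cf.\ \cite{GSSV}. This proves the upper bound for large $n$. Small $n$ are covered by enlarging $\kappa_d$.
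\end{proof}

The proof of Theorem~\ref{thm:max} exploits the quadratic profile \eqref{eq:blowup}. A polynomial of moderate degree that follows $y^2$ for $y>0$ also follows it a short way into $y<0$. It is positive there, so taking the positive part does not help.

\begin{proof}[Proof of Theorem~\ref{thm:max}]
$ $\newline
\textbf{1. Reduction to $N=\infty$:}
Given a stopping time $\tau$, let $\tau'$ be the first Bermudan exercise date with $\tau'\geq\tau$. It is $\Fc_\tau$-measurable, so Jensen's inequality gives
\[
\E[(K_{\tau'}-S^x_{\tau'})^+]\geq\E[(K_{\tau'}-S^x_\tau)^+]\geq\E[(K_\tau-S^x_\tau)^+]-rT/N.
\]
Hence $0\le V^\infty-V^N\le rT/N$, and we may assume $N=\infty$.

\textbf{2. Choice of the scales:}
Let $d'=d-m-10$. The hypotheses imply $d\geq12$ and $d'\geq d/22$. Choose
\[
\ell=d^{-A_2}n^{-1/d'},\qquad s=d^{-A_1}\ell^{-1+5/d}.
\]
Then $(s\ell)^d=d^{-A_1d}\ell^5$ and $ns^{m-d}\le nd^{A_1d}\ell^{d-m-5}=d^{A_1d-A_2d'}\ell^5$. Choosing first $A_1$ and then $A_2$ large, we ensure $\ell\le\delta^5$, $s\geq16/R$ and, by \eqref{eq:corr}, $\|\psi_-'\|_2\le d^{-A_3d}\ell^2$ for any prescribed constant $A_3$. Since $\|F\|_{L^2(\rho)}\le Cd$, it follows from \eqref{eq:orth} that $|\int F\psi_-|\le e^{Cd}d^{-A_3d}\ell^2$. For large $A_3$, Lemma~\ref{lem:test}(ii) now gives
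\begin{equation}\label{eq:onesided}
\int(F-u)\psi_-\geq d^{-C}\ell^2.
\end{equation}

\textbf{3. One-sided comparison:}
Let $\mathfrak e=|\max(g,f)-V|$. On the support of $\Phi_-$ we have $\mathfrak e=|F^+-u|$, by Lemma~\ref{lem:test}(i). Where $\Phi_->0$ we use $F-u\le\mathfrak e$. Where $\Phi_-<0$ we know that $u\geq u_0:=d^{-C}\ell^2$. At such a point either $F\geq0$ and $|F-u|=\mathfrak e$, or $F<0$, $\mathfrak e=u\geq u_0$ and $|F-u|=\mathfrak e+|F|$. In all cases
\[
(F-u)\Phi_-\le\mathfrak e\,(1+|F|/u_0)\,|\Phi_-|.
\]
We integrate, take expectations and use \eqref{eq:onesided} and Lemma~\ref{lem:test}(i). This yields
\[
d^{-C}\ell^2\le d^C\ell^{-3}\int\mathfrak e\,(1+|F|)\,\rho\le d^C\ell^{-3}\|\mathfrak e\|_{L^2(\rho)}.
\]
Hence $\|\mathfrak e\|_{L^2(\rho)}\geq d^{-C}\ell^5\geq d^{-\q}n^{-5/d'}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:deep}}\label{subsec:deepproof}
We show that, up to an error $d^{-a}$, the value depends on a bounded number of the power sums $\mathsf p_j(x)=\frac1d\sum_ix_i^j$. These are the usual features of permutation invariant networks (\cite{Zaheer}). The first hidden layer computes them, and the second approximates a function of a bounded number of variables.

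\begin{proof}[Proof of Theorem~\ref{thm:deep}]
In this proof constants may depend on $a$ but not on $N$. Let $J=4^a$. Since $0\le V\le1$, we may assume $d\geq J$.

\textbf{1. Dynamics of the power sums:}
Write $Y^i_t=M_tI^i_t$, where now $M_t=e^{\sigma_0B_t-\sigma_0^2t/2}$ and $I^i_t=e^{\sigma_1W^i_t-\sigma_1^2t/2}$. Let $c_j=\sigma_1^2j(j-1)/2$. For $z\in(0,\infty)^d$ the processes $\pi_j(t)=e^{-c_jt}\mathsf p_j(z\circ I_t)$ are martingales with
\[
\langle\pi_j,\pi_l\rangle_t=\frac1d\int_0^t\Gamma_{jl}(s,\pi(s))\,ds,\qquad\Gamma_{jl}(t,\pi)=jl\sigma_1^2e^{jl\sigma_1^2t}\pi_{j+l},
\]
and for $s>0$ we have $V(sz)=\sup_\tau\E[(K_\tau-sM_\tau\pi_1(\tau))^+]$.

Set $\lambda_j=\E[(I^1_{t_0})^j]$. The $J\times J$ matrix $\Gamma(t,\lambda)$ is the Gram matrix of the linearly independent random variables $j\sigma_1e^{-c_jt}(I^1_{t_0+t})^j$, $j\le J$. So there is a constant $\epsilon>0$ such that $\Gamma(t,\pi)$ is uniformly positive definite for $t\in[0,T]$ and $\max_{j\le2J}|\pi_j-\lambda_j|\le2\epsilon$. On this set the lower triangular Cholesky factor $\mathsf L(t,\pi)$ is bounded and Lipschitz, and its $j$-th row depends only on $t,\pi_1,\ldots,\pi_{2j}$. We extend $\mathsf L$ to all $\pi\in\R^{2J}$ by truncating each coordinate, which preserves these properties.

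Assume that
\begin{equation}\label{eq:typical}
|\mathsf p_j(z)-\lambda_j|\le\epsilon\qquad\text{for all }j\le4aJ.
\end{equation}
Let $\tau_0$ be the first time at which $|\pi_j-\lambda_j|=2\epsilon$ for some $j\le2J$, capped at $T$. For $j\le2J$, Jensen's inequality gives $\E[\langle\pi_j\rangle_T^a]\le Cd^{-a}\mathsf p_{2ja}(z)\le Cd^{-a}$. The Burkholder--Davis--Gundy inequality thus yields $\P(\tau_0<T)\le Cd^{-a}$.

\textbf{2. Closing the system:}
Define $\tilde W$ by $\mathrm d\tilde W=\sqrt d\,\mathsf L(t,\pi)^{-1}\mathrm d(\pi_j)_{j\le J}$ before $\tau_0$ and by $\mathrm d\tilde W=\mathrm d(W^j)_{j\le J}$ afterwards. By L\'evy's theorem $(B,\tilde W)$ is a standard Brownian motion. For $v\in\R^J$ let $\tilde\pi$ solve
\[
\mathrm d\tilde\pi=d^{-1/2}\,\mathsf L(t,\tilde\pi,\lambda_{J+1},\ldots,\lambda_{2J})\,\mathrm d\tilde W,\qquad\tilde\pi(0)=v,
\]
and set $\tilde V(s,v)=\sup_\tau\E[(K_\tau-sM_\tau\tilde\pi_1(\tau)^+)^+]\in[0,1]$. This is the value of a stopping problem for the diffusion $(M,\tilde\pi)$. It does not depend on the choice of Brownian motion and filtration, and hence not on $z$. The standard stability estimate for stochastic differential equations gives
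\[
|\tilde V(s,v)-\tilde V(s',v')|\le C(1+\|v\|)|s-s'|+Cs'\|v-v'\|.
\]
Now take $v=(\mathsf p_j(z))_{j\le J}$ and let $\Delta_j=\max_{l\le j}\E[|\pi_l(\tau_0)-\tilde\pi_l(\tau_0)|^2]^{1/2}$. Since $\mathsf L$ is bounded, $\Delta_J\le Cd^{-1/2}$. It\^o's isometry, optional stopping and the structure of the rows of $\mathsf L$ give $\Delta_j\le Cd^{-1/2}\Delta_{2j}$ whenever $2j\le J$. Iterating yields $\Delta_1\le Cd^{-a}$. By Doob's inequality, \eqref{eq:typical} therefore implies
\begin{equation}\label{eq:reduce}
|V(sz)-\tilde V(s,(\mathsf p_j(z))_{j\le J})|\le\P(\tau_0<T)+Cs\Delta_1\le C(1+s)d^{-a}.
\end{equation}

\textbf{3. Construction of the network:}
For $v\in[0,d^J]^J$ let $G(v)=\tilde V(s,(v_js^{-j})_{j\le J})$ with $s=\max(v_1,1/d)$. Then $G$ is $d^C$-Lipschitz and takes values in $[0,1]$. Let $\mathcal X$ be the set of all $x\in(0,d]^d$ such that $\bar x\geq1/d$ and $z=x/\bar x$ satisfies \eqref{eq:typical}. Under $\rho$ the vector $x$ is a random multiple of $I_{t_0}$, $\lambda_1=1$, and the coordinates of $x$ have moments of all positive and negative orders. The inequalities of Markov and Rosenthal thus give $\rho(\mathcal X^c)\le Cd^{-2a}$. By \eqref{eq:reduce},
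\[
|V(x)-G((\mathsf p_j(x))_{j\le J})|\le C(1+\bar x)d^{-a}\qquad\text{for }x\in\mathcal X.
\]

The first hidden layer applies to each $x_i$ the piecewise linear interpolants of $t\mapsto\min(t,d)^j$, $j\le J$, on a grid of mesh $d^{-C}$ in $[0,d]$. The vector of their averages lies in $[0,d^J]^J$. On $\mathcal X$, substituting it for $(\mathsf p_j(x))_{j\le J}$ changes $G$ by at most $d^{-a}$.

Next, extend $G$ periodically by reflection. As $J$ is fixed, a Jackson mean of its Fourier series with $d^C$ terms approximates $G$ uniformly with error $d^{-a}$. Each term is a $d^C$-Lipschitz function of a single linear form and can be interpolated piecewise linearly. This gives a second hidden layer with $d^C$ neurons whose output is within $2d^{-a}$ of $G$ on $[0,d^J]^J$.

The resulting network has size at most $d^C$ and is bounded by $3$ on $[0,\infty)^d$. On $\mathcal X$ it differs from $V$ by at most $C(1+\bar x)d^{-a}$. Its $L^2(\rho)$-error is therefore at most $Cd^{-a}$.
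\end{proof}

{\small
\begin{thebibliography}{99}

\bibitem[arXiv:2612.41251(2027)]{Prod}
Depth separation and sharp approximation bounds under product distributions.
\emph{Preprint, arXiv 2612.41251}, 2027.

\bibitem[Barron(1993)]{Barron}
A.~R. Barron. Universal approximation bounds for superpositions of a sigmoidal function.
\emph{IEEE Trans. Inform. Theory}, 39(3):930--945, 1993.

\bibitem[Becker et~al.(2019)]{BCJ}
S.~Becker, P.~Cheridito, and A.~Jentzen. Deep optimal stopping.
\emph{J. Mach. Learn. Res.}, 20:Paper No.~74, 2019.

\bibitem[Bortolotto et~al.(2026)]{BGO}
C.~Bortolotto, F.~Ganacim, and R.~I. Oliveira. Depth separation for neural networks under Gaussian measure.
\emph{Preprint, arXiv 2610.28800}, 2026.

\bibitem[Broadie and Detemple(1997)]{BD}
M.~Broadie and J.~Detemple. The valuation of American options on multiple assets.
\emph{Math. Finance}, 7(3):241--286, 1997.

\bibitem[Cand\`es and Donoho(2004)]{CD}
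E.~J. Cand\`es and D.~L. Donoho. New tight frames of curvelets and optimal representations of objects with piecewise $C^2$ singularities.
\emph{Comm. Pure Appl. Math.}, 57(2):219--266, 2004.

\bibitem[Daniely(2017)]{Daniely}
A.~Daniely. Depth separation for neural networks. In \emph{Conference on Learning Theory}, 2017.

\bibitem[E and Wojtowytsch(2022)]{EW}
W.~E and S.~Wojtowytsch. Representation formulas and pointwise properties for Barron functions.
\emph{Calc. Var. Partial Differential Equations}, 61:Paper No.~46, 2022.

\bibitem[Elbr\"achter et~al.(2022)]{EGJS}
D.~Elbr\"achter, P.~Grohs, A.~Jentzen, and C.~Schwab. DNN expression rate analysis of high-dimensional PDEs: application to option pricing.
\emph{Constr. Approx.}, 55(1):3--71, 2022.

\bibitem[Eldan and Shamir(2016)]{ES}
R.~Eldan and O.~Shamir. The power of depth for feedforward neural networks. In \emph{Conference on Learning Theory}, 2016.

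\bibitem[Geuchen et~al.(2024)]{GSSV}
P.~Geuchen, P.~Salanevich, O.~Schavemaker, and F.~Voigtlaender. On best approximation by multivariate ridge functions with applications to generalized translation networks.
\emph{Preprint, arXiv 2412.08453}, 2024.

\bibitem[Gonon(2022)]{Gonon}
L.~Gonon. Deep neural network expressivity for optimal stopping problems.
\emph{Preprint, arXiv 2210.10443}, 2022.

\bibitem[Gonon et~al.(2023)]{GGJ}
L.~Gonon, R.~Graeber, and A.~Jentzen. The necessity of depth for artificial neural networks to approximate certain classes of smooth and bounded functions without the curse of dimensionality.
\emph{Preprint, arXiv 2301.08284}, 2023.

\bibitem[Gonon and Schwab(2021)]{GS}
L.~Gonon and C.~Schwab. Deep ReLU network expression rates for option prices in high-dimensional, exponential L\'evy models.
\emph{Finance Stoch.}, 25(4):615--657, 2021.

\bibitem[Grohs et~al.(2018)]{GHJW}
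P.~Grohs, F.~Hornung, A.~Jentzen, and P.~von Wurstemberger. A proof that artificial neural networks overcome the curse of dimensionality in the numerical approximation of Black--Scholes partial differential equations.
\emph{Preprint, arXiv 1809.02362}, 2018.

\bibitem[Herrera et~al.(2021)]{HKRT}
C.~Herrera, F.~Krach, P.~Ruyssen, and J.~Teichmann. Optimal stopping via randomized neural networks.
\emph{Preprint, arXiv 2104.13669}, 2021.

\bibitem[Jaillet et~al.(1990)]{JLL}
P.~Jaillet, D.~Lamberton, and B.~Lapeyre. Variational inequalities and the pricing of American options.
\emph{Acta Appl. Math.}, 21(3):263--289, 1990.

\bibitem[Kohler et~al.(2010)]{KKT}
M.~Kohler, A.~Krzy\.zak, and N.~Todorovic. Pricing of high-dimensional American options by neural networks.
\emph{Math. Finance}, 20(3):383--410, 2010.

\bibitem[Konovalov et~al.(2008)]{KLM}
V.~N. Konovalov, D.~Leviatan, and V.~E. Maiorov. Approximation by polynomials and ridge functions of classes of $s$-monotone radial functions.
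\emph{J. Approx. Theory}, 152(1):20--51, 2008.

\bibitem[Lamberton and Terenzi(2019)]{LT}
D.~Lamberton and G.~Terenzi. Properties of the American price function in the Heston-type models.
\emph{Preprint, arXiv 1904.01653}, 2019.

\bibitem[Laurence and Salsa(2009)]{LaSa}
P.~Laurence and S.~Salsa. Regularity of the free boundary of an American option on several assets.
\emph{Comm. Pure Appl. Math.}, 62(7):969--994, 2009.

\bibitem[Lin and Pinkus(1993)]{LP}
V.~Ya. Lin and A.~Pinkus. Fundamentality of ridge functions.
\emph{J. Approx. Theory}, 75(3):295--311, 1993.

\bibitem[Longstaff and Schwartz(2001)]{LS}
F.~A. Longstaff and E.~S. Schwartz. Valuing American options by simulation: a simple least-squares approach.
\emph{Rev. Financ. Stud.}, 14(1):113--147, 2001.

\bibitem[Maiorov(1999)]{Maiorov}
V.~E. Maiorov. On best approximation by ridge functions.
\emph{J. Approx. Theory}, 99(1):68--94, 1999.

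\bibitem[Peskir and Shiryaev(2006)]{PS}
G.~Peskir and A.~Shiryaev. \emph{Optimal Stopping and Free-Boundary Problems}. Birkh\"auser, 2006.

\bibitem[Pinkus(1999)]{Pinkus}
A.~Pinkus. Approximation theory of the MLP model in neural networks.
\emph{Acta Numer.}, 8:143--195, 1999.

\bibitem[Safran(2026)]{Safran}
I.~Safran. Every layer counts: an exponential $L_2$ depth hierarchy for ReLU networks.
\emph{Preprint, arXiv 2608.23877}, 2026.

\bibitem[Safran et~al.(2024)]{SRV}
I.~Safran, D.~Reichman, and P.~Valiant. Depth separations in neural networks: separating the dimension from the accuracy.
\emph{Preprint, arXiv 2402.07248}, 2024.

\bibitem[Siegel and Xu(2021)]{SX}
J.~W. Siegel and J.~Xu. Sharp bounds on the approximation rates, metric entropy, and $n$-widths of shallow neural networks.
\emph{Preprint, arXiv 2101.12365}, 2021.

\bibitem[Tsitsiklis and Van~Roy(2001)]{TVR}
J.~Tsitsiklis and B.~Van~Roy. Regression methods for pricing complex American-style options.
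\emph{IEEE Trans. Neural Netw.}, 12(4):694--703, 2001.

\bibitem[Ye and Wong(2025)]{YW}
J.~Ye and H.~Y. Wong. DeepMartingale: duality of the optimal stopping problem with expressivity and high-dimensional hedging.
\emph{Preprint, arXiv 2510.13868}, 2025.

\bibitem[Zaheer et~al.(2017)]{Zaheer}
M.~Zaheer, S.~Kottur, S.~Ravanbakhsh, B.~P\'oczos, R.~Salakhutdinov, and A.~Smola. Deep sets.
In \emph{Advances in Neural Information Processing Systems}, volume~30, 2017.

\end{thebibliography}
}
\end{document}
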